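\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\Deg}{\operatorname{Deg}_S}
\newcommand{\bag}{\mathbf{A}}

\title{Convergence of Contractive Modular Semantics\\ without the Contraction Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modular semantics evaluate weighted bipolar argumentation graphs by updating strength values repeatedly. Potyka showed that, if the Lipschitz constants of aggregation and influence have product at most $\lambda<1$ at every argument, then the updates converge to a unique fixed point, with error at most $\lambda^k$ after $k$ steps. His proof invokes the contraction principle. We prove the full result in a few lines, without a fixed-point theorem, the Cauchy criterion or compactness. We take the limit superior of each argument's strength values and obtain one inequality, from which convergence, the fixed point, uniqueness and the runtime bound follow. The same reasoning gives convergence whenever the constants have product below $1$ along every cycle. Under this condition, the continuous model converges to the same limit.
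\end{abstract}

\section{Introduction}

In \emph{abstract argumentation} \cite{dung}, the status of an argument is determined by its relations to other arguments. Weighted bipolar frameworks make this status a number. Each argument has an initial weight, which its attackers lower and its supporters raise. In a cyclic graph, these adjustments can go on forever, and a final strength is defined only if they converge.

Mossakowski and Neuhaus \cite{mn} split the adjustment into an aggregation step and an influence step, and proved convergence for several combinations of the two. Potyka \cite[Proposition 3.3]{potyka} gave a single criterion in terms of Lipschitz constants, together with a runtime bound. This is the main theorem of \cite{potyka}. Its proof checks that the update function is a contraction, obtains the limit from the contraction principle, and then estimates the error. The existence of the limit is thus left to the cited principle. The short proofs of that principle that we know rely in turn on the Cauchy criterion, on Cantor's intersection theorem, or on compactness.

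We will show that the theorem can be proved directly. Strength values lie in $[0,1]$, so every argument has a limit superior, whether or not the updates converge. Distances are measured in the maximum norm, so this candidate can be checked one argument at a time. This yields the error bound \emph{first}, and the other claims are consequences of it. The only existence statement that we use is that nonempty bounded sets of reals have suprema and infima.

The ingredients are classical. The shrinking of iterated images underlies Kolodner's proof of the contraction principle \cite{kolodner}, and the limit superior is a textbook device for proving the Cauchy criterion. Our contribution is to remove the theorems that usually stand between these two ideas and the result.

Section 3 contains the proof and shows that it also covers acyclic graphs, which need a separate convergence proof in \cite{potyka}. Section 4 applies it to continuous models. Section 5 compares it with the known proofs.

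\section{BAGs and Modular Semantics}

We work in the setting of \cite{potyka}.

\begin{definition}[BAG]
A \emph{weighted bipolar argumentation graph (BAG)} $\bag$ consists of arguments $1,\dots,n$, initial weights $w\in[0,1]^n$, and disjoint attack and support relations on the arguments.
\end{definition}

The \emph{parent vector} $g_i$ has $j$-th entry $-1$ if $j$ attacks $i$, $1$ if $j$ supports $i$, and $0$ otherwise. In the first two cases, we call $j$ a \emph{parent} of $i$ and write $j\to i$. Strength vectors are elements of $X=[0,1]^n$. As in \cite{potyka}, Lipschitz constants refer to the norm $\|x\|=\max_i|x_i|$. Note that $\|x-y\|\le1$ for all $x,y\in X$.

\begin{definition}[Basic Modular Semantics]
A \emph{basic modular semantics} $S$ provides an aggregation function $\alpha_v:X\to\mathbb R$ for each $v\in\{-1,0,1\}^n$ and an influence function $\iota_u:\mathbb R\to[0,1]$ for each weight $u$, subject to the following conditions.
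\begin{itemize}
\item \emph{Lipschitz continuity:} there are constants $\lambda^\alpha_v,\lambda^\iota_u\ge0$ such that, for all $x,y\in X$ and $a,b\in\mathbb R$,
\[
|\alpha_v(x)-\alpha_v(y)|\le\lambda^\alpha_v\|x-y\|,
\qquad
|\iota_u(a)-\iota_u(b)|\le\lambda^\iota_u|a-b|.
\]
\item \emph{Directionality:} $\alpha_v(x)$ depends only on those $x_j$ with $v_j\ne0$.
\item \emph{Stability:} $\alpha_0(x)=0$ and $\iota_u(0)=u$.
\end{itemize}
The \emph{update function} $f:X\to X$ of a BAG $\bag$ is given by $f(x)_i=\iota_{w_i}(\alpha_{g_i}(x))$. The vector of \emph{final strength values} is $\Deg(\bag)=\lim_{k\to\infty}f^k(w)$, provided that this limit exists.
\end{definition}

Here $f^k$ is the $k$-th iterate of $f$, and $f^0$ is the identity. We use the convention $0^0=1$ and abbreviate
\[
\lambda_i=\lambda^\alpha_{g_i}\cdot\lambda^\iota_{w_i},
\qquad
\lambda=\max_{1\le i\le n}\lambda_i .
\]

Every sequence $(a_m)$ in $[0,1]$ has a \emph{limit superior} $\limsup_m a_m=\inf_N\sup_{m\ge N}a_m\in[0,1]$. If $l\le a_m\le u$ for all $m\ge k$, then also $l\le\limsup_m a_m\le u$. Indeed, all the suprema are at least $l$, and the one for $N=k$ is at most $u$. The main proof needs nothing else about the limit superior.

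\section{Convergence and Complexity}

We now prove Proposition 3.3 of \cite{potyka}. The idea is that, after $k$ updates, the starting vector affects each strength value by at most $\lambda^k$. Every later iterate is itself the result of $k$ updates from some starting vector. Hence all later values stay in a short interval, and so does their limit superior.

\begin{proposition}[Contractive BAGs]
\label{prop:main}
Consider a BAG $\bag$ and a basic modular semantics with $\lambda<1$. Then $f$ is a contraction, $s^*=\Deg(\bag)$ exists, and $s^*$ is the only fixed point of $f$. Moreover,
\begin{equation}
\label{eq:bound}
\|f^k(x)-s^*\|\le\lambda^k\qquad\text{for all }x\in X\text{ and }k\ge0 .
\end{equation}
In particular, $\|f^k(w)-s^*\|\le\epsilon$ whenever $\epsilon>0$ and $k>\log\epsilon/\log\lambda$. (For $\lambda=0$, read this quotient as $0$.)
\end{proposition}

\begin{proof}
For all $x,y\in X$ and all $i$,
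\[
|f(x)_i-f(y)_i|\le\lambda^\iota_{w_i}\,|\alpha_{g_i}(x)-\alpha_{g_i}(y)|\le\lambda_i\|x-y\| .
\]
So $f$ is a contraction with constant $\lambda$. Applying this $k$ times and using $\|x-y\|\le1$ gives
\begin{equation}
\label{eq:forget}
\|f^k(x)-f^k(y)\|\le\lambda^k .
\end{equation}

Define $s^*\in X$ by $s^*_i=\limsup_m f^m(w)_i$. For every $m\ge k$, inequality \eqref{eq:forget} with $y=f^{m-k}(w)$ places $f^m(w)_i$ in the interval $[f^k(x)_i-\lambda^k,\ f^k(x)_i+\lambda^k]$. Hence $s^*_i$ lies in this interval too. This is \eqref{eq:bound}.

By \eqref{eq:bound}, the iterates of $w$ converge to $s^*$. They also converge to $f(s^*)$, because $\|f^{k+1}(w)-f(s^*)\|\le\lambda\|f^k(w)-s^*\|$. So $f(s^*)=s^*$. If $x$ is any fixed point, then \eqref{eq:bound} reads $\|x-s^*\|\le\lambda^k$ for all $k$, so $x=s^*$. Finally, $k>\log\epsilon/\log\lambda$ implies $\lambda^k<\epsilon$.
\end{proof}

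The completeness of the reals enters only through the definition of $s^*$ and the fact that $\lambda^k\to0$. Some use of completeness is unavoidable, even for a single argument.

\begin{example}
\label{ex:single}
Take sum aggregation $\alpha_v(x)=\sum_jv_jx_j$, which has Lipschitz constant $\sum_j|v_j|$. Take the 1-Max(1) influence function from \cite{potyka}. For weight $\frac12$, it is
\[
\iota_{1/2}(a)=\frac12+\frac{a}{2(1+|a|)},
\]
with Lipschitz constant $\frac12$. For one self-attacking argument of weight $\frac12$, we get $f(x)=1/(2+2x)$ and $\lambda=\frac12$. The iterates $\frac12,\frac13,\frac38,\frac4{11},\dots$ are rational, but $s^*=(\sqrt3-1)/2$ is not. So the proposition would be false for rational strength values.
\end{example}

The proof of the main theorem is complete. In the rest of this section and in the next, we record what else the same reasoning gives.

\subsection*{Acyclic BAGs and Contractive Cycles}

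The step from \eqref{eq:forget} to \eqref{eq:bound} used neither $\lambda<1$ nor the form of the bound. We can therefore replace $\lambda^k$ with a bound that follows the edges of the graph.

The \emph{gain} of a walk $i_0\to i_1\to\dots\to i_k$ is $\lambda_{i_1}\cdots\lambda_{i_k}$. Let $r_{k,i}$ be the largest gain of a walk with $k$ edges that ends in $i$, and let $r_k=\max_ir_{k,i}$. Throughout, a maximum over the empty set is $0$. Thus,
\begin{equation}
\label{eq:gain}
r_{0,i}=1,\qquad r_{k+1,i}=\lambda_i\max_{j\to i}r_{k,j}.
\end{equation}
We say that the \emph{cycle condition} holds if every simple directed cycle, including every loop, has gain below $1$. This is the cyclic small-gain condition from control theory \cite{drw,kj}. It holds if $\lambda<1$, and it holds vacuously in acyclic BAGs.

\begin{proposition}[Contractive Cycles]
\label{prop:cycles}
Consider a BAG $\bag$ and a basic modular semantics that satisfy the cycle condition. Then $r_k\to0$, the limit $s^*=\Deg(\bag)$ exists and is the only fixed point of $f$, and $\|f^k(x)-s^*\|\le r_k$ for all $x\in X$ and $k\ge0$. If $\bag$ is acyclic, then $f^n(w)=s^*$.
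\end{proposition}

\begin{proof}
By Directionality, we can replace $y_j$ with $x_j$ at all non-parents $j$ of $i$ without changing $f(y)_i$. Therefore,
\begin{equation}
\label{eq:local}
|f(x)_i-f(y)_i|\le\lambda_i\max_{j\to i}|x_j-y_j| .
\end{equation}
By \eqref{eq:gain} and induction, $|f^k(x)_i-f^k(y)_i|\le r_{k,i}$. So \eqref{eq:forget} holds with $r_k$ in place of $\lambda^k$.

Let $q<1$ be the largest gain of a simple cycle. From a walk with $k$ edges, delete simple cycles until a path remains. The path has at most $n-1$ edges and each cycle has at most $n$, so at least $\lfloor k/n\rfloor$ cycles were deleted. The gain of the walk is the product of the gains of these pieces. Hence
\[
r_k\le\max\{1,\lambda\}^{n-1}\,q^{\lfloor k/n\rfloor}\longrightarrow0 .
\]
The proof of Proposition \ref{prop:main}, from \eqref{eq:forget} onward and with $r_k$ in place of $\lambda^k$, now gives the error bound, convergence and the unique fixed point. An acyclic BAG has no walk with $n$ edges, so $r_n=0$ in that case.
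\end{proof}

\begin{example}
Use the semantics of Example \ref{ex:single} and give all arguments weight $\frac12$. Let $a$ attack $b_1,b_2,b_3$, and let each $b_j$ attack $a$. Then $\lambda_a=\frac32$ and $\lambda_{b_j}=\frac12$, so Proposition \ref{prop:main} does not apply. However, every simple cycle has gain $\frac34$, and Proposition \ref{prop:cycles} bounds the error after $2k$ updates by $(\frac34)^k$.
\end{example}

\section{Continuous Modular Semantics}

The continuous model of \cite{potyka} replaces the discrete updates with the differential equation $\sigma'=f(\sigma)-\sigma$. Proposition 4.1 of \cite{potyka} states that both models have the same limit in two cases: when the BAG is acyclic, and when $f$ is a contraction and $\sigma$ is assumed to converge. The limit superior, combined with the usual integrating factor, handles acyclic BAGs and the case $\lambda<1$ together. Convergence of $\sigma$ need not be assumed.

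\begin{proposition}[Continuous Models]
Consider a BAG $\bag$ and a basic modular semantics that satisfy the cycle condition. Then every solution $\sigma:[0,\infty)\to X$ of $\sigma'=f(\sigma)-\sigma$ converges to $s^*=\Deg(\bag)$.
\end{proposition}

\begin{proof}
Let $d_i=\limsup_{t\to\infty}|\sigma_i(t)-s^*_i|\le1$. Fix $i$ and any $c>\lambda_i\max_{j\to i}d_j$. By \eqref{eq:local} and $f(s^*)=s^*$, there is a $T$ such that $|f(\sigma(t))_i-s^*_i|\le c$ for all $t\ge T$. Integrating
\[
\frac{\mathrm d}{\mathrm dt}\Big(e^t\big(\sigma_i(t)-s^*_i\big)\Big)=e^t\big(f(\sigma(t))_i-s^*_i\big)
\]
from $T$ to $t$ gives $|\sigma_i(t)-s^*_i|\le e^{T-t}+c$, so $d_i\le c$. Since $c$ was arbitrary, $d_i\le\lambda_i\max_{j\to i}d_j$. By \eqref{eq:gain} and induction, $d_i\le r_{k,i}$ for all $k$ and $i$. As $r_k\to0$, every $d_i$ is $0$.
\end{proof}

\section{Related Work}

Any proof of the contraction principle completes the argument in \cite{potyka}, so these proofs are the natural points of comparison. Table \ref{tab:routes} lists the shortest ones that we know. All routes share the check that $f$ is a contraction and some form of the $k$-fold estimate \eqref{eq:forget}. They differ in how they produce $s^*$.

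\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.25\textwidth}p{0.30\textwidth}p{0.35\textwidth}}
\toprule
Route & Construction of $s^*$ & Existence results needed\\
\midrule
Banach \cite{banach}, Palais \cite{palais}
& Show that the iterates form a Cauchy sequence
& Cauchy criterion in $\mathbb R$, then completeness of $X$\\[2pt]
Kolodner \cite{kolodner}, Boyd and Wong \cite{bw}
& Intersect nested closed sets of shrinking diameter
& Completeness of $X$, then Cantor's intersection theorem\\[2pt]
Compact case \cite{edelstein,conrad}
& Minimize $\|x-f(x)\|$
& Compactness of $X$, then the extreme value theorem\\[2pt]
Proposition \ref{prop:main}
& $s^*_i=\limsup_m f^m(w)_i$
& Suprema and infima in $[0,1]$\\
\bottomrule
\end{tabular}
\caption{Ways to obtain the final strength values when $\lambda<1$.}
\label{tab:routes}
\end{table}

Banach's proof sums a geometric series. Palais avoids the series, and on a bounded space \eqref{eq:forget} avoids it as well, but the limit still comes from the Cauchy criterion. The nested-set proof is the closest to ours, since \eqref{eq:forget} says that $f^k(X)$ has diameter at most $\lambda^k$. We do not need an intersection theorem because we write the required point down.

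The strongest competitor is the usual proof of Edelstein's theorem for compact spaces. A minimizer of $\|x-f(x)\|$ must be a fixed point, since otherwise its image would give a smaller value. On the page, this is about as short as our proof. However, the existence of the minimizer rests on the compactness of the $n$-dimensional cube and on the extreme value theorem. These results, like those in the first two rows, have proofs of their own that start from the existence of suprema. Our proof goes from suprema to the error bound in one short paragraph. This is the sense in which it is simpler.

Nested images have also been used in argumentation. Libman, Oren and Yun \cite{loy} combine them with monotone bounding sequences to treat a family of attack-only semantics. Their update functions reverse order, whereas we assume no monotonicity. Alfano et al.\ \cite{alfano} refine Potyka's criterion for their ratio-sensitive semantics by considering strongly connected components, which also covers acyclic graphs. The fact that small cycle gains force a recursion like \eqref{eq:gain} to zero is standard in small-gain theory \cite{kj}. Proposition \ref{prop:cycles} and Section 4 apply that known idea to modular semantics.

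\section{Discussion and Future Work}

We proved Potyka's convergence and runtime theorem under its original hypothesis $\lambda<1$, starting from the definitions. The earlier proofs were already short, and our gain lies in what has to be known beforehand. The proof of Proposition \ref{prop:main} uses neither Directionality nor Stability. It does use real coordinates and the maximum norm, so it does not replace the contraction principle in general metric spaces.

The same reasoning gives convergence of the discrete and continuous models under the cycle condition. Like the condition $\lambda<1$, it forces all starting vectors to have the same limit. It therefore says nothing about BAGs whose update function has several fixed points. Since the passage from \eqref{eq:forget} to \eqref{eq:bound} for $x=w$ involves only iterates of $w$, a natural next step is to look for easily computed bounds that are valid just along these iterates.

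\end{document}
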